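# LINEAR, NOT SQUARE-ROOT: THE SHARP HORIZON SEPARATION FOR INTERVAL-SAFE FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast guard limits how much worse than a reference an adaptive forecaster can be on any interval. It may account jointly for pending predictions of the same target, or charge each one independently. Anonymous (2026) showed that independent charging can lose a factor of order $\sqrt H$ in improvement, where $H$ is the horizon. We prove that the worst-case factor is exactly $H(B+\rho)/(B+H\rho)$, for every burst allowance $B$ and rate $\rho$. It equals $H$ in the earlier setting $\rho=0$. A linear gap already occurs on a bounded i.i.d. series, which rules out a proposed $o(\sqrt H)$ bound under stationarity. We then extend the separation to arbitrary safe algorithms with limited memory. With $N$ series and $\rho=0$, a guard with $S$ bits may retain only an $O(S/(H^2N))$ fraction of the attainable improvement. For $\rho>0$ we give a trade-off between memory and conservativeness that is tight up to constants and word size.

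## 1 INTRODUCTION

An updated forecaster is easier to deploy if no stretch of its output can be much worse than the model it replaces. Anonymous (2026) formalized this requirement: on every interval of $L$ issued forecasts, the summed excess mean absolute error (MAE) over a reference must be at most $B+\rho L$. Forecasts are issued before their targets are seen, so a guard must reserve for the worst outcome. The *exact* certificate takes one worst case per target. The cheaper *independent* certificate takes one per prediction.

The question is how much the cheaper choice can cost. Theorem 4 of that paper treats even $H$, one series, $B=1$ and $\rho=0$. It gives a stream on which exact accounting improves MAE by $1$, while every independently certified policy improves it by at most $(\sqrt{4H+1}-1)/H$ in the long run. The theorem gives no upper bound over streams and concerns only one family of competitors.

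This paper has three contributions. (i) *Sharp price.* The largest ratio over all streams is $H(B+\rho)/(B+H\rho)$. At $H=96$ and $\rho=0$, the proved separation rises from about $5.2$ to exactly $96$. The formula follows from a theorem for general feedback schedules (Theorem 1).

(ii) *Origin of the gap.* If reference errors grow as $h^\gamma$ with lead time $h$, the price has order $H^{(\gamma+1)/(\gamma+2)}$, and we find the leading constant (Theorem 2). The earlier square root is the case $\gamma=0$. Stationarity and boundedness do not prevent a linear gap (Theorem 3).

(iii) *Memory.* At $\rho=0$, every safe algorithm with $O(HN)$ bits also loses a factor $\Omega(H)$, whatever certificate it uses (Theorem 4). At positive rates, memory can be exchanged for conservativeness, and a sliding window is essentially optimal (Theorem 5).

## 2 Related work

The closest work is Anonymous (2026), from which we take the model and both certificates. Cancellation between alternating references and the time-averaged linear program in Appendix A are also theirs. We use their compression result (their Theorem 3): under regular feedback, the exact certificate can be maintained with at most $H$ constraints and $O(H^2N)$ stored numbers. Their Appendix H leaves open an $o(\sqrt H)$ bound for stationary streams with bounded crossings, and a bound on the realized gap. We know of no later improvement of their separation.

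Protection of a baseline has been studied in bandits and online optimization (Kazerouni et al., 2017; Li et al., 2023; Hu et al., 2026). Kapralov & Panigrahy (2011) and Daniely & Mansour (2019) obtain very small loss against a designated expert when losses are bounded. Kim et al. (2026) measure the downside of delayed forecast combination. None of these compares joint and separate accounting of a shared target. Memory–regret trade-offs are known for experts (Srinivas et al., 2022; Peng & Rubinstein, 2023). Ryabchenko et al. (2026) show that tracking logarithmically many pending rounds nearly preserves expected regret in first-order delayed convex optimization. Our lower bounds concern a pathwise guarantee. They use the classical cut-and-paste principle of communication complexity (Kushilevitz & Nisan, 1997). Appendix B also uses the drawdown rule of Grossman & Zhou (1993) and the second-moment argument of Kingman (1962).

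## 3 Certificates for pending losses

Origin $t=0,1,\dots$ predicts a finite nonempty set $T_t$ of targets. The targets still unobserved at that origin form a set $P_t\supseteq T_t$, with $P_{t+1}\subseteq P_t$. These sets are the *schedule*. For $\tau\in T_t$, a guard sees a reference $b_{t,\tau}$ and a candidate $c_{t,\tau}$, and issues $g_{t,\tau}$. The label $y_\tau$ is an arbitrary real number. The *excess* at origin $t$ is

$$d_t(y)=\sum_{\tau\in T_t}\big(|g_{t,\tau}-y_\tau|-|b_{t,\tau}-y_\tau|\big),$$

and its negative is the *gain*. *Long-run gain* is the limit superior of average gain per origin, taken in expectation for random streams. Given $\beta>0$ and $r\ge0$, a guard is *safe* if on every input sequence

$$\sum_{s\in I}d_s(y)\le\beta+r|I|\qquad\text{for every interval }I\text{ of origins}.\tag{1}$$

Under *regular feedback* there are $N$ series. Origin $t$ has observed them through time $t$ and predicts times $t+1,\dots,t+H$. Dividing by $HN$ gives MAE units, so $\beta=HNB$ and $r=HN\rho$. When $N=1$ we also index coordinates by their horizon $h$.

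For $I=[a,t]$, let $K(I)$ be the part of its excess whose targets lie outside $P_t$. The exact and independent certificates are

$$X(I)=K(I)+\sum_{\tau\in P_t}\ \sup_{v\in\mathbb R}\sum_{s\in I:\,\tau\in T_s}\big(|g_{s,\tau}-v|-|b_{s,\tau}-v|\big),$$

$$U(I)=K(I)+\sum_{\tau\in P_t}\ \sum_{s\in I:\,\tau\in T_s}|g_{s,\tau}-b_{s,\tau}|.$$

A trajectory $g$ is *exactly certified* if $X(I)\le\beta+r|I|$ for all $I$. It is *independently certified* if the same holds for $U$. Always $X\le U$. The value $X(I)$ is the largest excess of $I$ consistent with the labels known at its last origin. Consequently $X(I)\le\sum_jX(I_j)$ whenever intervals $I_j$ partition $I$.

**Lemma 1 (Inward corrections).** *Suppose each $g_{s,\tau}$ lies between $0$ and $b_{s,\tau}$. Regard $z_s=b_s-g_s$ as a vector indexed by targets, equal to zero outside $T_s$. For all labels,*

$$X(I)\le\Big\|\sum_{s\in I}z_s\Big\|_1.$$

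*Suppose also that feedback is regular, $N=1$, and $z_{s,h}=(-1)^sa_h$ with $a_h\ge0$. If the horizons with $a_h>0$ split into adjacent pairs of equal weight, this norm is at most $\sum_ha_h$.*

*Proof.* For $g$ between $0$ and $b$,
$$|g-v|-|b-v|\le(b-g)\operatorname{sign}(v).$$
When $bv>0$ this is the triangle inequality, and when $bv<0$ it is an equality. When $bv=0$ the right side is zero and the left is nonpositive. Summing over $I$ gives the first claim. For a pair $(h-1,h)$, the terms $z_{s,h}$ and $z_{s+1,h-1}$ share a target and cancel. Only two terms per pair remain. □

**Lemma 2 (Pending errors).** *Let $I=[a,t]$, and suppose $b_{s,\tau}=y_\tau$ whenever $s\in I$ and $\tau\in T_s\setminus P_t$. Every independently certified trajectory gains at most $\beta+r|I|$ on $I$.*

*Proof.* Here $K(I)\ge0$, and each pending coordinate gains at most $|g-b|$. The gain is therefore at most $U(I)-2K(I)\le U(I)$. □

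## 4 The price of independent accounting

Consider instances $(b,y)$ in which the reference is wrong on a finite, nonempty set of coordinates. Let $G_{\rm ex}$ and $G_{\rm ind}$ be the suprema of total gain over exactly and independently certified trajectories. The *price* of a schedule is $\sup G_{\rm ex}/G_{\rm ind}$ over these instances. Our lower bound allows the independent policy to know the whole instance, and our upper bound uses a causal rule.

For $I=[a,t]$, let $\omega(I)$ be the least number of intervals into which $I$ can be cut so that no two origins in one part predict a common target in $P_t$. Put

$$\kappa=\sup_I\frac{\omega(I)\beta+r|I|}{\beta+r|I|}.\tag{2}$$

Completion is *in order* if $T_s\cap P_t\ne\emptyset$ implies $T_{s'}\cap P_t\ne\emptyset$ for all $s\le s'\le t$.

**Theorem 1 (Sharp price of independence).**

*(a) On any schedule with $\kappa<\infty$, if $g$ is exactly certified, then $g'=b+(g-b)/\kappa$ is independently certified. On every coordinate, the gain of $g'$ is at least $1/\kappa$ times that of $g$.*

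*(b) If $r=0$, or if completion is in order, the price equals $\kappa$.*

*Proof.* (a) Cut $I=[a,t]$ into $\omega(I)$ parts as in the definition. Within a part $I_j$, each target in $P_t$ appears at most once, so one choice of the pending labels realizes all the charges $|g-b|$ together. This choice respects the labels known at $t$, hence also those known at the end of $I_j$. The contribution of $I_j$ to $U(I)$ is thus at most $X(I_j)$. Summing gives

$$U(I)\le\omega(I)\beta+r|I|\le\kappa(\beta+r|I|).\tag{3}$$

Passing to $g'$ divides each charge by $\kappa$. By convexity, each excess term becomes at most $1/\kappa$ times its old value. Both claims follow.

(b) The price lies in $[1,\kappa]$ by (a) and $X\le U$. It remains to attain the ratio in Eq. (2) for each $I=[a,t]$ with $\omega=\omega(I)\ge2$. If $r>0$, first delete the leading origins that have no target in $P_t$. This preserves $\omega$ and does not lower the ratio. Because completion is in order, every remaining origin has a target in $P_t$.

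Partition $I$ greedily from the left, making each part as long as possible. Subintervals of admissible parts are admissible, so this uses $\omega$ parts. Let them start at $a=u_0<\dots<u_{\omega-1}$. For $j\ge1$, maximality gives an origin $v_j\in[u_{j-1},u_j)$ that shares a target $\tau_j\in P_t$ with $u_j$. Thus
$$v_1<u_1\le v_2<u_2\le\cdots.$$
Write $e_\tau$ for the unit vector of target $\tau$, and define for $a-1\le s\le t$

$$p_s=\frac\beta2\cdot\begin{cases}e_{\tau_1}&s<v_1,\\(-1)^je_{\tau_j}&v_j\le s<u_j,\\(-1)^\omega e_{\tau_{\omega-1}}&s\ge u_{\omega-1},\\0&\text{otherwise.}\end{cases}$$

Each increment $p_s-p_{s-1}$ is supported on $T_s\cap P_t$. The path stays in the $\ell_1$ ball of radius $\beta/2$. Its jumps at $v_1$ and $u_{\omega-1}$ have length $\beta$. So does each of the $\omega-2$ passages from $(-1)^j\frac\beta2e_{\tau_j}$ to $(-1)^{j+1}\frac\beta2e_{\tau_{j+1}}$, whether or not the two targets coincide. The total length is $\omega\beta$.

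For $s\in I$, obtain $b_s$ from $p_s-p_{s-1}$ by increasing the magnitude of one coordinate in $T_s\cap P_t$ by $r$. No change is needed if $r=0$. Set all other references and all labels to zero. Then
$$\sum_{s\in I}\|b_s\|_1=\omega\beta+r|I|,\qquad\Big\|\sum_{s\in I'}b_s\Big\|_1\le\beta+r|I'|\quad\text{for every interval }I'.$$
By Lemma 1, $g=0$ is exactly certified, and it gains $\omega\beta+r|I|$. By Lemma 2, an independently certified trajectory gains at most $\beta+r|I|$ on $I$. It gains nothing elsewhere. □

For $r=0$, the theorem covers missing labels, variable horizons and out-of-order feedback. Appendix D extends it to other symmetric convex Lipschitz losses.

**Corollary 1 (Regular feedback).** *For all $H,N\ge1$, $B>0$ and $\rho\ge0$, the price is*

$$\kappa=\frac{H(B+\rho)}{B+H\rho}.$$

*A periodic stream attains this ratio in long-run gain. In particular, $\kappa=H$ when $\rho=0$, and $\kappa=(H+1)/2$ when $B=H\rho$.*

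*Proof.* The last $H$ origins through $t$ all predict time $t+1$, and earlier origins have no pending target. Hence $\omega(I)=\min(|I|,H)$, and the ratio in Eq. (2) is largest at $|I|=H$.

For the periodic stream, let all labels be zero. Origin $t$ predicts exactly one time divisible by $H$. Give the first series reference $(-1)^t(\beta+r)$ there, and set every other reference to zero. For $g=0$, observed terms are nonpositive and only one pending target has nonzero references. These alternate, so the inequality in the proof of Lemma 1 gives $X(I)\le\beta+r$. This trajectory gains $H(\beta+r)$ on each block $[pH,pH+H-1]$. Lemma 2 limits an independent one to $\beta+Hr$. □

**Comparison at the same scale.** Large references are not needed for a linear gap. Take $4\mid H$, $N=1$, $B=1$ and $\rho=0$. Let the reference be $2(-1)^t$ on the last $H/2$ horizons and zero on the rest. Lemma 1 certifies the candidate $0$ for all labels, and on zero labels it improves MAE by $1$. Lemma 2 applies to any $H/2+1$ consecutive origins. Every independently certified policy therefore has long-run MAE improvement at most $2/(H+2)$, in place of the earlier $(\sqrt{4H+1}-1)/H$.

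### 4.1 Errors that grow with lead time

An independent policy prefers near horizons, whose charges are released quickly. Its disadvantage depends on how much error is available there.

**Theorem 2 (Power-law profiles).** *Fix $\gamma\ge0$ and let $\theta=(\gamma+1)/(\gamma+2)$. Take regular feedback and $N=1$. Over all allowances and all instances with $|b_{t,h}-y_{t+h}|=h^\gamma$, the supremum of the ratio between the best exact and best independent long-run gains is*

$$\big(\tfrac12+o(1)\big)(2\theta H)^\theta\qquad(H\to\infty).$$

Appendix A gives the proof. At $\gamma=0$ the value is asymptotic to $\sqrt H/2$, so the example of Anonymous (2026) is asymptotically extremal among flat profiles. Square-root error growth gives order $H^{3/5}$, and linear growth gives $H^{2/3}$.

### 4.2 A stationary stream

The next result uses the default relation $B=H\rho$ of the earlier paper.

**Theorem 3 (Linear gap in realized error).** *Let feedback be regular, with $H$ even, $N=1$, $B=1$ and $\rho=1/H$. Let the $y_t$ be i.i.d. uniform on $\{-1,0,1\}$. Set $b_{t,h}=0$ for $h\le H/2$ and $b_{t,h}=y_t$ for $h>H/2$. A causal exactly certified policy improves expected MAE by $1/18$. Every causal independently certified policy has long-run MAE improvement below $1/H$.*

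*Proof.* Here $\beta=H$ and $r=1$. Call a coordinate *far* if $h>H/2$. For a fresh label $y$, we have $\mathbb E|x-y|\ge(2+|x|)/3$, with equality on $[-1,1]$.

Give each target a sign, initially $+1$. At a far coordinate, if $y_t$ equals that sign, issue $0$ and flip the sign. In all other cases issue the reference. The nonzero corrections of each target alternate between $+1$ and $-1$. The far coordinates of $I$ involve $|I|+H/2-1$ targets, so Lemma 1 certifies this policy. Each far coordinate is corrected with probability $1/3$, and then gains $1/3$ in expectation. Half the coordinates are far, which gives $1/18$.

Now take a causal independently certified policy. Singleton intervals bound its corrections, so all terms are integrable. A near coordinate has conditional expected gain at most zero, and a far one at most $|g-b|/3$. In a block $I$ of $L=H/2+1$ origins, all far coordinates are pending at the last origin. Hence $\mathbb EK(I)\ge0$, and the expected sum of far charges is at most $H+L$. The average MAE gain on the block is at most $(H+L)/(3LH)<1/H$. □

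Thus stationarity and bounded crossings do not imply an $o(\sqrt H)$ ratio of realized gains, or even an $o(H)$ ratio.

## 5 Separation from every guard with small memory

Assume regular feedback. At origin $t$, a guard reads the newly observed labels, $b_t$ and $c_t$. Its output and next state may be any measurable functions of $t$, these inputs and its current state. It has *$S$ bits* if it carries one of at most $2^S$ states between origins. We place no limit on computation and prescribe no certificate.

**Theorem 4 (Gain requires memory).** *Let $H\ge2$, $B>0$, $\rho=0$ and $0<\delta<1$. There is a distribution of bounded streams on which the candidate has positive long-run gain, and:*

*(a) a safe guard using the exact certificate and $O(H^2N)$ stored numbers retains at least a fraction $1-\delta$ of that gain;*

*(b) every safe guard with $S$ bits retains at most a fraction $6S/(H^2N)+\delta$.*

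Taking $\delta=1/H$ separates exact accounting by a factor $\Omega(H)$ from all safe guards with $O(HN)$ bits. In the construction, each of order $H^2N$ pending coordinates carries its own weak hint. Safety forces the guard's corrections to be almost determined by its state and the references, because an adversary could otherwise substitute a costlier history with the same state. The state holds only $S$ bits about the hints. Appendix B gives the proof.

A positive rate permits some forgetting. Call a guard *$\lambda$-permissive* if it issues the candidate unchanged on every stream where the candidate is exactly certified for the smaller allowance $(\beta/\lambda,r/\lambda)$. If $g$ is exactly certified for $(\beta,r)$, convexity shows that such a guard accepts $b+(g-b)/\lambda$ and so obtains at least $1/\lambda$ times its gain. The guard that accepts whenever the independent certificate allows is $\kappa$-permissive by Eq. (3). Scaling the stream of Corollary 1 shows that no smaller factor works for it.

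**Theorem 5 (Memory against conservativeness).** *Let $\lambda>1$, and read $B/0$ as $\infty$.*

*(a) Some safe $\lambda$-permissive guard checks at most $k$ constraints per origin and stores $O(kHN)$ numbers, where*
$$k=\min\Big\{H,\Big\lceil\frac{B}{(\lambda-1)\rho}\Big\rceil\Big\}.$$

*(b) Every safe $\lambda$-permissive guard with $S$ bits satisfies*
$$S\ge\frac{HN}{12}\Big\lfloor\min\Big\{\frac H8,\frac{B}{192\lambda\rho}\Big\}\Big\rfloor.$$

*Proof of (a).* For $k=H$, use the compressed exact guard of Anonymous (2026). Otherwise store only the last $k$ origins and the labels observed since they began. Issue the candidate if it gives $X(I)\le(\beta+r|I|)/\lambda$ for each interval of length at most $k$ ending now. If it does not, issue the reference. The reference adds no excess and feedback cannot increase a worst case, so the inequalities always hold. The guard is $\lambda$-permissive by construction.

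An interval of length $L$ splits into at most $1+L/k$ such pieces. Since $\beta/k\le(\lambda-1)r$,
$$X(I)\le\frac{(1+L/k)\beta+rL}{\lambda}\le\beta+rL.\qquad\square$$

Part (b) is proved in Appendix C. For $H\ge8$ and $2\le\lambda\le B/(192\rho)$, both bounds have order $HN\min\{H,B/(\lambda\rho)\}$.

**A three-origin guard.** When $B=H\rho$, a window of three origins is $(1+H/3)$-permissive and needs $O(HN)$ work and storage. For $H>3$ this improves on the independent guard's factor $(H+1)/2$. The independent guard of the earlier paper stores $O(H^2N)$ numbers.

## 6 Limitations

These are worst-case and constructed-distribution results. They do not explain why the two certificates gave nearly equal error in the replays of Anonymous (2026). For out-of-order completion with $r>0$, we prove only that the price is at most $\kappa$.

The memory upper bounds count real numbers, whereas the lower bounds count bits. Theorem 4 needs $\rho=0$, and the gain in its construction is very small relative to $B$. Theorem 5(b) covers positive rates but concerns unchanged acceptance. We have not proved the corresponding lower bound on gain at $B=H\rho$.

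## 7 Conclusion

Independent charging costs exactly $H(B+\rho)/(B+H\rho)$ in the worst case, and uniform shrinkage achieves this factor causally. The earlier square-root gap reflects a flat error profile; a stationary series can already produce a linear one. At zero rate, no safe algorithm retains a fixed fraction of the attainable gain on all streams with $o(H^2N)$ bits.

## A Proof of the power-law price

Write $\sigma_h=h^\gamma$ and $A_k=\sum_{h\le k}\sigma_h$.

**The independent optimum.** Let $V(\beta,r)$ be the maximum of $\sum_ha_h$ subject to $0\le a_h\le\sigma_h$ and

$$\sum_{h=1}^H\big(2\min(L,h)-L\big)a_h\le\beta+rL\qquad(1\le L\le H).\tag{4}$$

On every instance with this profile, the best independent long-run gain is $V(\beta,r)$. To see this, we follow the averaging argument of Anonymous (2026, Appendix H).

Let $a_{t,h}\in[0,\sigma_h]$ be the positive part of the gain of coordinate $(t,h)$. Its excess is at least $-a_{t,h}$ and its charge is at least $a_{t,h}$. The certificate for the last $L$ origins implies
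$$\sum_{j=0}^{L-1}\sum_h\big(1-2\cdot\mathbf 1\{h\le j\}\big)a_{t-j,h}\le\beta+rL.$$
Average over $t$ along a subsequence that attains the long-run gain and on which all $H$ coordinate averages converge. Boundary terms vanish, and the limit satisfies Eq. (4).

Conversely, given a feasible $a$, move each forecast a distance $a_h$ toward its label. On an interval of length $L$, the value of $U$ is the left side of Eq. (4). That expression is nonincreasing for $L\ge H$, so the trajectory is independently certified.

**The exact optimum.** Singleton intervals force $\|g_t-b_t\|_1\le\beta+r$. The exact gain per origin is therefore at most $\min(A_H,\beta+r)$.

Put $V(x)=V(x,0)$. Then $V(\beta,r)\ge V(\beta+r)$. The function $V$ is nondecreasing, and scaling down feasible vectors shows that $x/V(x)$ is also nondecreasing. Every ratio is thus at most $A_H/V(A_H)$.

For a lower bound, take $\beta=A_H$, $r=0$, zero labels and $b_{t,h}=(-1)^t\sigma_h$. Pair the horizons as $(H-1,H),(H-3,H-2),\dots$. Move both members of each pair toward zero by the smaller of their two errors. Lemma 1 certifies this trajectory, and it gains $2(\sigma_{H-1}+\sigma_{H-3}+\cdots)\ge A_{H-1}$ per origin. Since $A_{H-1}\sim A_H$, the supremum of the ratio is asymptotic to $A_H/V(A_H)$.

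**Asymptotics.** Define
$$Q(k)=\max_{1\le L\le H}\sum_{h\le k}\big(2\min(L,h)-L\big)\sigma_h.$$
The coefficients in Eq. (4) are nondecreasing in $h$, so moving mass to earlier horizons preserves feasibility. Hence $V(x)\ge A_k$ if and only if $Q(k)\le x$.

The maximum defining $Q(k)$ occurs at some $L\le k$. Riemann sums, which converge uniformly in $u=L/k$, give
$$\frac{Q(k)}{k^{\gamma+2}}\longrightarrow\max_{0\le u\le1}\Big[\frac u{\gamma+1}-\frac{2u^{\gamma+2}}{(\gamma+1)(\gamma+2)}\Big]=\frac\mu{\gamma+2},\qquad\mu=2^{-1/(\gamma+1)}.$$
Let $k$ be the largest index with $Q(k)\le A_H$. Since $A_H\sim H^{\gamma+1}/(\gamma+1)$, we have $k\to\infty$ and $(H/k)^{\gamma+2}\sim\theta\mu H$. Also $A_k\le V(A_H)<A_{k+1}$. Therefore
$$\frac{A_H}{V(A_H)}\sim(H/k)^{\gamma+1}\sim(\theta\mu H)^\theta=\tfrac12(2\theta H)^\theta.\qquad\square$$

## B Proof that gain requires memory

**Periods.** This layout is also used in Appendix C. Let $J=\lfloor H/2\rfloor$. Period $p$ consists of origins $pH,\dots,pH+H-1$, of which the first $J$ are *active*. Its *active targets* are those at times $pH+J,\dots,pH+H$. There are $m=N(H-J+1)>HN/2$ of them.

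Every active origin predicts all active targets of its own period and none of another period. These targets are pending through the last active origin, and all are known at the first origin of the next period. Targets that are active in no period have reference, candidate and label zero. A period has $n=Jm\ge H^2N/4$ *active coordinates*, meaning pairs of an active origin and an active target.

**The distribution.** Put $\varepsilon=\delta/(38n)$ and $M=2^{J+2}$. Independently for each active target, draw independent pairs $(\xi_i,\Delta_i)$ for $1\le i\le J$. The *hint* $\xi_i$ is a uniform sign. The *step* $\Delta_i\in\{\pm2^{i+1}\}$ satisfies $\mathbb E[\Delta_i\mid\xi_i]=\varepsilon\xi_i$. Let $u_i=\sum_{j<i}\Delta_j$.

At the $i$th active origin, the reference for this target is $u_i$ and the candidate is $u_i+\varepsilon\xi_i$. Both equal $0$ at earlier origins and $u_{J+1}$ at later ones. The label is $u_{J+1}+\zeta$, with independent noise $\zeta$ uniform on $[-M,M]$. A nonempty signed sum of distinct powers of two is nonzero, so

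$$4\le|u_i-u_j|\le M-4\qquad(i\ne j).\tag{5}$$

We prove (b) for every $\beta$ and (a) for one sufficiently large $\beta$. Rescaling all data then gives the prescribed allowance.

**Expected gain.** At a coordinate that is not active, the label is conditionally symmetric about the reference. The expected gain there is at most zero.

At an active coordinate, write $x=g-b$ and let $\hat x$ be $x$ clipped to $[-1,1]$. For $|v|\le M$ we have $\mathbb E|v+\zeta|=(M^2+v^2)/(2M)$. Given the inputs so far, $u_{J+1}-u_i$ has mean $\varepsilon\xi_i$. The conditional expected gain is therefore at most

$$\frac{2\varepsilon\xi\hat x-\hat x^2}{2M}=\frac{\varepsilon^2-(\hat x-\varepsilon\xi)^2}{2M}.\tag{6}$$

Equality holds for $|x|\le1$. For $|x|>1$, the bound follows because the expected loss is convex with minimizer $\varepsilon\xi\in(-1,1)$. In particular, the candidate gains $\Gamma=n\varepsilon^2/(2M)$ per period.

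**Splicing histories.** Fix a safe guard with $S$ bits. Safety on singletons gives $\|g_t-b_t\|_1\le\beta$, so all terms below are integrable. Let $G$ be its expected gain over the first $\nu\ge2\beta/\Gamma$ periods. We may assume $G\ge0$, since otherwise the desired bound is immediate. Write $\overline{\mathbb E}$ and $\overline{\mathbb P}$ for expectation and probability averaged over these periods.

By Eq. (6), $G\le\nu\Gamma$ and $\sum\overline{\mathbb E}(\hat x-\varepsilon\xi)^2\le n\varepsilon^2$, where the sum is over the $n$ active coordinates. Since $\varepsilon\le1/2$,

$$\overline{\mathbb P}(\text{some active coordinate has }|x|>1)\le4n\varepsilon^2.\tag{7}$$

For a given period, let $Z$ consist of all random variables of earlier periods, the steps of this period, and the guard's state after its last active origin. Let $\boldsymbol\xi$ be the period's hint array. Using fresh randomness, draw $\boldsymbol\xi'$ from the conditional law of $\boldsymbol\xi$ given $Z$. Almost surely, running the active origins with $\boldsymbol\xi'$ leads to the same final state.

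Let $x'$ denote the corrections in this second run. Let $F$ and $F'$ be the total excess of the active origins in the two runs, evaluated on the same labels. The noises $\zeta$ of the period are independent of $(Z,\boldsymbol\xi,\boldsymbol\xi')$, so $(F,F')$ is exchangeable.

Form a new stream that uses $\boldsymbol\xi'$ in exactly those periods where $F'>F$. The state after each active phase is unchanged, and so are the inputs and outputs at inactive origins. The guard is safe on this stream too. Taking expectations in Eq. (1) gives $-G+\frac\nu2\overline{\mathbb E}|F-F'|\le\beta$, whence

$$\overline{\mathbb E}|F-F'|\le3\Gamma.\tag{8}$$

**The two runs nearly agree.** Suppose all active corrections in both runs have magnitude at most one. Fix an active coordinate with reference $u_i$, and condition on everything except the noise of its target.

By Eq. (5), $F-F'$ is constant as this target's label ranges over $[u_i-2,u_i-1]$. It is also constant on $[u_i+1,u_i+2]$, and the two constants differ by $2|x-x'|$. Each interval has probability $1/(2M)$. The conditional mean of $|F-F'|$ is thus at least $|x-x'|/M$.

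Apply Eq. (7) to both runs and use Eq. (8). For every active coordinate,
$$\overline{\mathbb E}|\hat x-\hat x'|\le3M\Gamma+16n\varepsilon^2\le18n\varepsilon^2.$$
The variables $\hat x$ and $\hat x'$ have the same law, and $\hat x'$ is independent of $\xi$ given $Z$. Writing $\bar\xi=\mathbb E[\xi\mid Z]$, we obtain

$$\overline{\mathbb E}[2\varepsilon\xi\hat x-\hat x^2]\le\overline{\mathbb E}[2\varepsilon\bar\xi\hat x'-(\hat x')^2]+36n\varepsilon^3\le\varepsilon^2\,\overline{\mathbb E}\bar\xi^2+36n\varepsilon^3.\tag{9}$$

**Information in the state.** In nats, the relative entropy of a sign of mean $a$ from a uniform sign lies between $a^2/2$ and $a^2$. Hence each step carries at most $\varepsilon^2$ nats about its hint. Earlier periods carry none, and the state carries at most $S\ln2$. Let $\mathrm I$ denote mutual information. Since the hints are independent,
$$\tfrac12\sum\mathbb E\bar\xi^2\le\sum\mathrm I(\xi;Z)\le\mathrm I(\boldsymbol\xi;Z)\le n\varepsilon^2+S\ln2.$$
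Summing Eq. (9) and using Eq. (6),
$$\frac G{\nu\Gamma}\le\frac{2S\ln2}n+2\varepsilon^2+36n\varepsilon\le\frac{6S}{H^2N}+\delta.$$
This proves (b).

**A guard that retains the gain.** Let $W_p$ be the candidate's excess in period $p$. These variables are i.i.d. with mean $-\Gamma$. For arbitrary labels, $|W_p|\le A:=n\varepsilon$. Put $D=4A^2/(\delta\Gamma)\ge4A$, and define
$$\alpha_0=1,\qquad\alpha_{p+1}=\min\{1,\alpha_p(1-W_p/D)\}.$$
In period $p$, propose $b+\alpha_p(c-b)$. This rule is causal, and $0<\alpha_p\le1$. By convexity, its excess in the period is at most $\alpha_pW_p\le D(\alpha_p-\alpha_{p+1})$.

Consecutive full periods therefore have total excess at most $D$, and two partial periods add at most $2A$. This holds for all labels. With $\beta=D+2A$, the exact guard accepts every proposal on our streams. It is safe on all other inputs as well, and the total storage is $O(H^2N)$ numbers.

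Let $\ell_p=-\ln\alpha_p$ and $\chi_p=-\ln(1-W_p/D)$. Then $\ell_{p+1}=(\ell_p+\chi_p)_+$, and $\chi_p$ is independent of $\ell_p$. We have $|\chi_p|\le2A/D$ and
$$\mathbb E\chi_p\le-\Gamma/D+A^2/D^2\le-\Gamma/(2D).$$
It follows that
$$\mathbb E\ell_{p+1}^2\le\mathbb E\ell_p^2-\frac\Gamma D\,\mathbb E\ell_p+\frac{4A^2}{D^2}.$$
Summing from $\ell_0=0$, the average of $\mathbb E\ell_p$ is at most $4A^2/(\Gamma D)=\delta$. The expected gain in period $p$ is at least $\Gamma\,\mathbb E\alpha_p\ge\Gamma(1-\mathbb E\ell_p)$. This proves (a). □

## C Proof of the memory bound for permissive guards

Use the periods of Appendix B. Let $k=\lfloor\min\{H/8,\beta/(192\lambda r)\}\rfloor$. We may assume $k\ge1$. Since $m>HN/2$, it suffices to derive a contradiction from $S\le km/6$.

**Writing and erasing.** Put $\eta=\beta/(6\lambda m)$. Two predictions of one target, with common reference $z$ and candidates $z+\eta$ and $z-\eta$, have total excess
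$$2(\eta-|y-z|)_+.$$
Call this a *tent* at $z$. We use the sites $z(i,v)=(4i+2v)\eta$ for $1\le i\le k$ and $v\in\{0,1\}$. Tents at distinct sites are never positive at the same point.

For a word $w\in\{0,1\}^{k\times m}$, the sequence $\mathrm{Write}(w)$ takes $2k$ origins. Its $i$th pair places a tent at $z(i,w_{i\tau})$ on each active target $\tau$. The sequence $\mathrm{Erase}(w)$ is the same with references and candidates exchanged.

Each period begins with $\ell=\lfloor H/(8k)\rfloor>H/(16k)$ *epochs* of $4k$ origins. These fit among its active origins. A stream is *matched* if every epoch has the form $\mathrm{Write}(w)\,\mathrm{Erase}(w)$ and all other references and candidates are zero.

Consider the candidate's excess on an interval of a matched stream, for arbitrary labels. Complete epochs contribute zero, and at most two epochs are incomplete. In each of those, complete writing pairs contribute at most $2\eta$ per target, and complete erasing pairs contribute at most zero. The endpoints cut at most two pairs, each adding at most $\eta$ per target. The total is at most $6\eta m=\beta/\lambda$. The guard must therefore issue the candidate throughout every matched stream.

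**Labels and substitutions.** Independently for each period, draw a uniform $i\in\{1,\dots,k\}$ and a uniform $v\in\{0,1\}^m$. Give active target $\tau$ the label $z(i,v_\tau)$.

Build a matched stream recursively. At the start of an epoch, group the words $w$ by the state the guard would reach after $\mathrm{Write}(w)$. By a fixed rule, choose a largest group $\mathcal C$ and a word $w^\circ\in\mathcal C$, and use $w^\circ$ for this epoch. Then $|\mathcal C|\ge2^{km-S}$. Both $\mathcal C$ and $w^\circ$ depend only on labels of earlier periods, so they are independent of the current $(i,v)$.

Now, in every epoch, replace $\mathrm{Write}(w^\circ)$ by $\mathrm{Write}(w)$, where $w\in\mathcal C$ has its $i$th row closest to $v$ in Hamming distance. Keep $\mathrm{Erase}(w^\circ)$. The guard accepts each new writing phase, because that phase also continues a matched stream from the same state. It ends the phase in the same state as before. By induction, the guard issues the candidate throughout the altered stream.

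**The excess of an altered epoch.** Let $\mathcal C_i$ be the set of $i$th rows of words in $\mathcal C$. The epoch's excess is
$$2\eta\big[\operatorname{dist}(v,w_i^\circ)-\operatorname{dist}(v,\mathcal C_i)\big].$$
The first distance has mean $m/2$.

For the second, write $|\mathcal C_i|=2^{m-s_i}$. Since $|\mathcal C|\le\prod_i|\mathcal C_i|$, we have $\sum_is_i\le S$. The bounded-differences inequality (McDiarmid, 1989) states that a function $f$ of $m$ independent bits, changing by at most one per bit, satisfies $\mathbb P(f\le\mathbb Ef-a)\le e^{-2a^2/m}$ for $a\ge0$. Apply it to $f=\operatorname{dist}(\cdot,\mathcal C_i)$ with $a=\mathbb Ef$. This gives $2^{-s_i}\le e^{-2(\mathbb Ef)^2/m}$. Averaging over $i$ with Jensen's inequality,
$$\mathbb E\operatorname{dist}(v,\mathcal C_i)\le\sqrt{\frac{mS\ln2}{2k}}\le m\sqrt{\frac{\ln2}{12}}<\frac m4.$$

Each epoch thus has expected excess at least $\eta m/2=\beta/(12\lambda)$. Each period has expected excess at least
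$$\frac{\ell\beta}{12\lambda}>\frac{H\beta}{192\lambda k}\ge rH.$$
Over sufficiently many periods, the expected excess exceeds the allowance in Eq. (1). Some choice of labels then violates safety, which is the required contradiction. □

## D Other symmetric losses

**Proposition 1 (Convex Lipschitz losses).** *Theorem 1 holds for the loss $\phi(g-y)$ whenever $\phi$ is even and convex, with slope tending to $1$ at $+\infty$.*

*Proof.* The supremal excess of one prediction is still $|g-b|$. The proof of part (a) and Lemma 2 therefore apply, with suprema in place of attained maxima.

For part (b), replace each nonzero reference $z$ in the construction by $z+R\operatorname{sign}z$, where $R>0$, and issue $R\operatorname{sign}z$. For a label $y$, choose $\psi\in\partial\phi(-y)\subseteq[-1,1]$. Monotonicity of slopes bounds the excess of this prediction by $-z\psi$. The same $\psi$ serves all predictions of the target, so the bound of Lemma 1 still holds. On the label zero, the gain is $\phi(R+|z|)-\phi(R)$, which tends to $|z|$ as $R\to\infty$. The same lower bound on the price follows. □

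This includes the normalized Huber and log-cosh losses.
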